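# A Short Proof of the Local Convergence of Ohno's Differential Dynamic Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Ohno's differential dynamic programming algorithm solves a decomposable nonlinear program by iterating on the Kuhn-Tucker equations of its stages. This paper gives a short, self-contained proof that the algorithm converges locally, R-linearly or R-superlinearly according to the order of the stage iterations. The assumptions are twice continuously differentiable data, nonsingular stagewise Kuhn-Tucker Jacobians, and Ohno's two conditions on the stage iterations. The proof uses only continuity, Lipschitz bounds and the triangular form of the error recursion. Quadratic convergence with Newton's method is also derived when the second derivatives are Lipschitz continuous.

## 1. Introduction

Differential dynamic programming (D.D.P.) improves a trajectory in two passes. A backward pass estimates the value functions and their derivatives, and a forward pass applies feedback corrections. The method originated in optimal control [5]. Ohno [7] carried it over to decomposable nonlinear programs with inequality constraints, and allowed a general iteration at each stage. His main result [7, Theorem 2] asserts local convergence at an R-linear or R-superlinear rate. Its proof goes through eight families of estimates, a nonlinear system of comparison equations, and Lyapunov stability theory.

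Later local analyses have concentrated on Newton-type stage iterations. Murray and Yakowitz [6] obtained quadratic convergence of unconstrained D.D.P. by comparing it with Newton's method, and Di and Lamperski [2] extended that comparison to games. Shoemaker and Liao [10] gave another proof. Pavlov, Shames and Manzie [9] and Xu, Gould and Shames [11] treated constrained variants by expanding the optimality conditions up to second-order remainders. Baumgärtner, Messerer and Diehl [1] found the linear rate of the Gauss-Newton variant. None of these works covers the general stage iterations of [7].

The purpose of this paper is to prove Ohno's theorem without such expansions. The superlinear estimates in [2, 7, 11] come from showing that the first-order errors of the backward pass cancel. For the theorem in question this is unnecessary. Lipschitz bounds alone show that, to first order, the error of a stage is affected only by itself and by the errors of *later* stages. The error recursion is therefore triangular, and its off-diagonal entries have no influence on the R-rate, however large they are. One inequality then gives stability and both rates. It also shows that the correction terms in Ohno's value and gradient estimates can be deleted without affecting the theorem.

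Several ingredients are borrowed. The error measure $\delta_n$ is Ohno's, and he uses a triangular matrix in the linearly convergent case. Lemmas 1 and 2 are standard sensitivity arguments [3], proved here in full. Making a triangular recursion contract by geometric weights is classical, as is the link between zero spectral radius and R-superlinear convergence [8]; see [4] for a recent use of such weights. The contribution is the observation that these crude bounds suffice.

Three points in [7] need care, and each is supported by an example below.

- The nonsingularity of the stage Jacobians, without which the algorithm is undefined at the solution, does not follow from the conditions printed in [7]. It is assumed here, and is derived from the second-order condition that [7] actually uses.
- "Point of attraction" is taken in the sense established in [7, Section 8], namely asymptotic stability. An invariant neighbourhood that is a product over the stages need not exist in the linearly convergent case.
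- The quadratic rate of [7, Corollary 1] needs more than uniformly continuous second derivatives. Lipschitz continuity is enough.

Section 2 sets up the stagewise equations. Section 3 states the algorithm and the main theorem. Section 4 treats sharper rates, Newton's method and the modified algorithm. Section 5 contains the examples, and Section 6 the convergence proofs.

## 2. Decomposition and Kuhn-Tucker Conditions

The problem is

$$\text{(P)}\qquad \text{minimize } f(x_1,\dots,x_N)\quad\text{subject to } g(x_1,\dots,x_N)\le 0,\quad h_n(x_n)\le 0\quad(n=1,\dots,N).$$

Conditions are numbered as in [7]. Gradients are row vectors, and terms with index $N+1$ are absent.

(C₁) $f=\xi_1(x_1,\xi_2(x_2,\dots,\xi_N(x_N)\dots))$, where $\xi_n(x_n,y)$ is nondecreasing in $y$.

(C₂) $g=s_N$, where the states $s_n\in R^m$ are given by

$$s_0=0,\qquad s_n=\sigma_n(s_{n-1},x_n).\tag{2.1}$$

(C₃) All $\xi_n$, $\sigma_n$ and $h_n$ are twice continuously differentiable.

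The uniform continuity of second derivatives required in [7] will not be needed.

Given the incoming state $s$, stage $n$ has an objective $Q_n(x_n,s)$, constraints $c_n(x_n,s)\le0$ and multipliers $\nu_n$. They are

$$Q_n=\xi_n(x_n,F_{n+1}(\sigma_n(s,x_n))),\qquad c_n=h_n,\qquad \nu_n=\lambda_n\qquad(n<N),$$

$$Q_N=\xi_N(x_N),\qquad c_N=(h_N,\sigma_N),\qquad \nu_N=(\lambda_N,\mu),$$

where the value function $F_{n+1}$ is specified below. Put $X_n=(x_n,\nu_n)$ and

$$L_n(X_n,s)=Q_n+\nu_n^Tc_n,\tag{2.2}$$

$$T_n(X_n,s)=\big(\nabla_xL_n,\ c_n^T\,\mathrm{Diag}(\nu_n)\big)^T.\tag{2.3}$$

Let $J_n$ and $K_n$ be the Jacobian matrices of $T_n$ with respect to $X_n$ and $s$.

Throughout, $X^*=(X_1^*,\dots,X_N^*)$ is an optimal solution together with its stagewise Kuhn-Tucker multipliers, and $s_n^*$ are its states. Thus $T_n=0$, $c_n\le0$ and $\nu_n\ge0$ at $(X_n^*,s_{n-1}^*)$. An asterisk on $J_n$ or $L_n$ denotes evaluation at this point. The regularity assumption is:

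(R) $J_n^*$ is nonsingular for $n=2,\dots,N$.

For $n=N,\dots,2$ in turn, let $X_n^*(s)$ be the zero of $T_n(\cdot,s)$ near $X_n^*$, and put

$$F_n(s)=Q_n(x_n^*(s),s).\tag{2.4}$$

Also put $X_1^*(0)=X_1^*$. Thus $F_n$ is the local value function. In [7] it is introduced as a global minimum and then identified with (2.4) in equations (3.24) and (3.27) there; the algorithm is built on (2.4).

**Lemma 1.** Under (C₃) and (R), for $n=N,\dots,2$ and $s$ near $s_{n-1}^*$, the function $X_n^*(s)$ is well defined and of class $C^1$, with $\nabla X_n^*=-J_n^{-1}K_n$. Moreover $F_n$ is of class $C^2$, and

$$\nabla F_n(s)=\nabla_sL_n(X_n^*(s),s),\tag{2.5}$$

$$\nabla^2F_n(s)=\nabla^2_{ss}L_n+\nabla^2_{sX}L_n\,\nabla X_n^*(s).\tag{2.6}$$

**Proof:** By descending induction $L_n$ is $C^2$. Hence $T_n$ is $C^1$, and the implicit function theorem gives the first assertion. Along $X_n^*(s)$ every product $\nu_n^jc_n^j$ vanishes, so $F_n(s)=L_n(X_n^*(s),s)$ and

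$$\nabla F_n=\nabla_xL_n\nabla x_n^*+\sum_jc_n^j\nabla\nu_n^{*j}+\nabla_sL_n .$$

The first term is zero. So is the second, because wherever $c_n^j\ne0$ the function $\nu_n^{*j}$ vanishes on a neighbourhood. This proves (2.5). Its right-hand side is $C^1$, and differentiating it gives (2.6). ∎

It is convenient to treat the value and the gradient as one vector $w_n=(F_n,\nabla F_n)^T$. Then (2.4) and (2.5) become

$$w_n(s)=\varphi_n\big(X_n^*(s),\ s,\ w_{n+1}(\sigma_n(s,x_n^*(s)))\big),\tag{2.7}$$

with the $C^1$ functions

$$\varphi_n(X_n,s,(y,q)^T)=\big(\xi_n(x_n,y),\ \partial_y\xi_n(x_n,y)\,q\,\nabla_s\sigma_n(s,x_n)\big)^T\qquad(n<N),$$

$$\varphi_N(X_N,s)=\big(\xi_N(x_N),\ \mu^T\nabla_s\sigma_N(s,x_N)\big)^T.$$

It remains to relate (R) to the conditions of [7]. Let the rows of $A_n$ be the $x_n$-gradients of the components of $c_n$ that are active at the solution. Those conditions are:

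(C₄) The rows of $A_n$ are linearly independent.

(C₅) The multipliers of the active constraints are positive.

(C₆) $\ker A_n\cap\ker\nabla_x^2L_n^*=\{0\}$.

Condition (C₆) is used in [7] only to infer

$$z^T\nabla_x^2L_n^*z>0\qquad\text{for all nonzero } z\in\ker A_n.\tag{2.8}$$

**Lemma 2.** Conditions (C₄), (C₅) and (2.8) imply that $J_n^*$ is nonsingular.

**Proof:** Let $J_n^*$ annihilate $(z,v)$. The constraint rows read $\nu_n^j\nabla_xc_n^jz+c_n^jv^j=0$. They give $v^j=0$ for inactive $j$ and, by (C₅), $A_nz=0$. The other rows read $\nabla_x^2L_n^*z+A_n^Tv'=0$, where $v'$ is the active part of $v$. Multiplying by $z^T$ and using (2.8) gives $z=0$. Then (C₄) gives $v'=0$. ∎

**Remark 1.** Condition (C₆) does imply (2.8) when $\nabla_x^2L_n^*$ is positive semidefinite, since then $z^T\nabla_x^2L_n^*z=0$ forces $\nabla_x^2L_n^*z=0$. In general it implies neither (2.8) nor (R); see Example 1.

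## 3. Differential Dynamic Programming

One iteration maps $X=(X_1,\dots,X_N)$ to $X^+$. The states $s_n$ and $s_n^+$ of these points are given by (2.1).

Let $U_n(X_n,s)$ be one step of an iterative method for the equation $T_n(\cdot,s)=0$. For $n<N$, the quantities $T_n,J_n,K_n,U_n$ at $(X_n,s_{n-1})$ involve the unknown values $w_{n+1}(s_n)$ and $\nabla^2F_{n+1}(s_n)$. A tilde indicates that these are replaced by estimates $\tilde w_{n+1}=(\tilde F_{n+1},\nabla\tilde F_{n+1})^T$ and $\tilde H_{n+1}$. For $n=N$ nothing is replaced.

**D.D.P. algorithm.**

*Step 1 (backward pass).* For $n=N,\dots,1$ compute

$$\tilde X_n=\tilde U_n(X_n,s_{n-1}),\tag{3.1}$$

and, if $n\ge2$, compute

$$\tilde G_n=-\tilde J_n^{-1}\tilde K_n,\tag{3.2}$$

$$\tilde w_n=\varphi_n(\tilde X_n,s_{n-1},\tilde w_{n+1})+E_n(\tilde x_n-x_n),\tag{3.3}$$

and $\tilde H_n$, with $E_n$ and $\tilde H_n$ as described below.

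*Step 2 (forward pass).* With $\tilde G_1=0$, compute for $n=1,\dots,N$

$$X_n^+=\tilde X_n+\tilde G_n(s_{n-1}^+-s_{n-1}).\tag{3.4}$$

In (3.3), $E_N=0$, and for $n<N$

$$E_n=\nabla_w\varphi_n(\tilde X_n,s_{n-1},\tilde w_{n+1})\,D_{n+1}\,\nabla_x\sigma_n(s_{n-1},x_n),\qquad D_{n+1}=\begin{pmatrix}\nabla\tilde F_{n+1}\\ \tilde H_{n+1}^T\end{pmatrix}.\tag{3.5}$$

Written out, (3.3) is equations (4.5), (4.6), (4.9) and (4.10) of [7].

The matrix $\tilde H_n$ is obtained by expanding (2.6) with the chain rule at $s=s_{n-1}$. The estimates replace $F_{n+1}$ and its derivatives, $\tilde G_n$ replaces $\nabla X_n^*$, and either $X_n$ or $\tilde X_n$ replaces each occurrence of $X_n^*(s)$. Equations (4.7) and (4.11) of [7] make one such choice. (The products of mixed second derivatives in [7] are read with the transposes that the chain rule requires.) The choice is immaterial, because only the following consequence of the construction is used.

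(S) The matrices $\tilde J_n,\tilde G_n,\tilde H_n,E_n$ are continuous functions of $(X_n,\tilde X_n,s_{n-1},\tilde w_{n+1},\tilde H_{n+1})$ near the exact data $(X_n^*,X_n^*,s_{n-1}^*,w_{n+1}(s_n^*),\nabla^2F_{n+1}(s_n^*))$. At the exact data,
$$\tilde J_n=J_n^*,\qquad \tilde G_n=\nabla X_n^*(s_{n-1}^*),\qquad \tilde H_n=\nabla^2F_n(s_{n-1}^*).$$

Fix any norm and put $\delta_n=\|X_n-X_n^*(s_{n-1})\|$. The stage iterations are required to satisfy the following for $X$ near $X^*$.

(C₇) There are $a_n\ge0$ and $p\ge0$, with $a_n<1$ if $p=0$, such that
$$\|U_n(X_n,s_{n-1})-X_n^*(s_{n-1})\|\le a_n\delta_n^{1+p}.$$

(C₈) There is a constant $b$ such that, for $n<N$,
$$\|U_n-\tilde U_n\|\le b\big(\|w_{n+1}(s_n)-\tilde w_{n+1}\|+\delta_n\|\nabla^2F_{n+1}(s_n)-\tilde H_{n+1}\|\big).$$

**Theorem 1.** Assume (C₁)–(C₃), (R), (C₇) and (C₈). Put $a=\max_na_n$ if $p=0$, and $a=0$ if $p>0$.

Then $X^*$ is a point of attraction of the D.D.P. algorithm: every neighbourhood of $X^*$ contains an open neighbourhood $\Omega$ of $X^*$ such that the iterates $X^k$ from any $X^0\in\Omega$ are defined, stay in $\Omega$ and converge to $X^*$. Every sequence of iterates converging to $X^*$ satisfies

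$$\limsup_{k\to\infty}\|X^k-X^*\|^{1/k}\le a.$$

Hence the convergence is R-superlinear if $p>0$, and at least R-linear if $p=0$. The same holds if the $E_n$ are replaced by any matrices bounded near $X^*$, for instance by zero.

Section 6 contains the proof.

**Remark 2.** Condition (R) cannot be dispensed with. Suppose it fails, and let $n\ge2$ be the largest index with $J_n^*$ singular. Start the algorithm at $X^*$. If a stage $l>n$ receives exact estimates, then (C₇) and (C₈) give $\tilde X_l=X_l^*$, and by (2.7) and (S) the stage passes on exact estimates. Hence $\tilde J_n=J_n^*$, and (3.2) cannot be executed. Theorem 1 therefore covers every instance of [7, Theorem 2] in which the algorithm is defined at the solution.

## 4. Newton's Method and the Modified Algorithm

The results of this section are not needed for Theorem 1. They recover the remaining convergence statements of [7] and are also proved in Section 6. Here $E_n$ is the matrix (3.5), and "the Lipschitz case" means that the second derivatives of all $\xi_n,\sigma_n,h_n$ are locally Lipschitz continuous.

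**Theorem 2.** Under the assumptions of Theorem 1 with $p>0$,
$$\|X^+-X^*\|=o(\|X-X^*\|).$$
In the Lipschitz case with $0<p\le1$, the left-hand side is $O(\|X-X^*\|^{1+p})$.

In particular, if $p>0$, then $\Omega$ may be taken to be a product of small balls of equal radius about the $X_n^*$.

**Corollary 1.** Assume (C₁)–(C₃) and that $J_1^*,\dots,J_N^*$ are nonsingular. Let $\tilde U_n=X_n-\tilde J_n^{-1}\tilde T_n$. Then $X^*$ is a point of attraction and the convergence is Q-superlinear. In the Lipschitz case it is Q-quadratic, and hence R-quadratic.

The modified algorithm of [7, Section 6] multiplies each step $\tilde X_n-X_n$, and each feedback term in (3.4), by a factor $r^\ell$ with $0<r<1$. Here $\ell$ is the least nonnegative integer for which the resulting point passes certain tests $c_n^j\le\varepsilon$ and $\nu_n^j\ge-\varepsilon'$, with fixed positive tolerances.

**Corollary 2.** Theorems 1 and 2 and Corollary 1 hold, under their respective assumptions, for the modified algorithm.

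## 5. Examples

The examples justify the three points raised in Section 1. In each of them $N=2$ and $m=1$.

**Example 1.** With $x_2=(u,v)$, minimize $x_1^2+v(1+u)$ subject to $g=-v\le0$ and $h_2=-1-u\le0$. Take $\sigma_1=0$ and $\sigma_2=-v$. The origin is optimal, with $\lambda_2=0$ and $\mu=1$. The matrix
$$\nabla_x^2L_2^*=\begin{pmatrix}0&1\\1&0\end{pmatrix}$$
is nonsingular, and (C₁)–(C₆) hold. However, $T_2$ vanishes on the whole line $(u,v,\lambda_2,\mu)=(u,0,0,1+u)$. Hence $J_2^*$ is singular.

**Example 2.** Minimize $(x_1^2+x_2^2)/2$ with $\sigma_1=x_1$ and $g=\sigma_2=s_1+2-x_2\le0$. Then $x_1^*=-1$, $X_2^*(s)=(s+2,s+2)$ and $T_1=2(x_1+1)$. The iterations
$$U_1=x_1-0.9\,T_1,\qquad U_2=X_2^*(s)-\tfrac12\big(X_2-X_2^*(s)\big)$$
satisfy (C₇) with $p=0$, and also (C₈).

Start from $x_1=-1+u$ and $X_2=X_2^*$. Then $\nabla\tilde F_2=1+1.5u$, $\tilde T_1=2.5u$ and $x_1^+=-1-1.25u$. If a product neighbourhood $O_1\times O_2$ were invariant, $O_1$ would therefore be the whole line. This is impossible, since $J_2$ is singular at $u=1$. So the wording of the definition of a point of attraction in [7, Section 4], which asks for such a product, cannot be kept when $p=0$.

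**Example 3.** Let $f=x_1^2/2+|x_1|^{5/2}+x_2^2$, $\sigma_1=0$ and $\sigma_2=-1$. The second derivatives are uniformly continuous, and $J_1^*$ and $J_2^*$ are nonsingular. Newton's method gives
$$x_1^+=\big(\tfrac54+o(1)\big)\,x_1|x_1|^{1/2},$$
so the order of convergence is $3/2$ and not $2$.

## 6. Convergence Proofs

All limits and the symbols $O$ and $o$ refer to $X\to X^*$, the point $X=X^*$ included. In this limit $s_n\to s_n^*$ and $\delta_n\to0$. Put

$$\Delta_n=\delta_n+\dots+\delta_N,\qquad \Delta_{N+1}=0,\qquad \Delta=\Delta_1 .$$

The functions $\sigma_n$, $\varphi_n$, $w_n$ and $X_n^*(\cdot)$ are $C^1$, and hence locally Lipschitz.

**Proof of Theorem 1:** *Backward pass.* We show by descending induction that

$$\|\tilde X_n-X_n^*(s_{n-1})\|\le(a+o(1))\,\delta_n+O(\Delta_{n+1}),\tag{6.1}$$

and, for $n\ge2$,

$$\tilde w_n-w_n(s_{n-1})=O(\Delta_n),\qquad \tilde G_n\to\nabla X_n^*(s_{n-1}^*),\qquad \tilde H_n\to\nabla^2F_n(s_{n-1}^*).\tag{6.2}$$

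Assume (6.2) for $n+1$; for $n=N$ there is nothing to assume. Adding (C₇) and (C₈) gives (6.1). In particular $\tilde X_n-X_n=O(\Delta_n)$.

Let $n\ge2$. The arguments in (S) tend to the exact data. Hence $\tilde J_n$ is invertible for $X$ near $X^*$, $E_n$ is bounded, and the two limits in (6.2) hold.

Now compare (3.3) with (2.7) at $s=s_{n-1}$. The term $E_n(\tilde x_n-x_n)$ is $O(\Delta_n)$. The first arguments of $\varphi_n$ differ by $O(\Delta_n)$, by (6.1). So do the last arguments, because

$$\tilde w_{n+1}=w_{n+1}(\sigma_n(s_{n-1},x_n))+O(\Delta_{n+1}),\qquad x_n-x_n^*(s_{n-1})=O(\delta_n).$$

Since $\varphi_n$ is Lipschitz, (6.2) follows.

*Forward pass.* Suppose that $s_{n-1}$ and $s_{n-1}^+$ are within $O(\Delta)$ of $s_{n-1}^*$, as they are for $n=1$. Then
$$X_n=X_n^*(s_{n-1})+O(\delta_n)=X_n^*+O(\Delta),$$
and $X_n^+=X_n+O(\Delta)$ by (3.4). By (2.1), $s_n$ and $s_n^+$ are within $O(\Delta)$ of $s_n^*$. By induction, therefore,

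$$X-X^*,\quad X^+-X^*,\quad s_n-s_n^*,\quad s_n^+-s_n^*\qquad\text{are all } O(\Delta).\tag{6.3}$$

For $n\ge2$ the function $X_n^*(\cdot)$ is $C^1$, and $\tilde G_n$ tends to its derivative at $s_{n-1}^*$. Hence

$$X_n^*(s_{n-1}^+)=X_n^*(s_{n-1})+\tilde G_n(s_{n-1}^+-s_{n-1})+o(\Delta),\tag{6.4}$$

and this is trivial for $n=1$. Subtract (6.4) from (3.4) and apply (6.1). For some constant $C$, the errors $\delta_n^+=\|X_n^+-X_n^*(s_{n-1}^+)\|$ satisfy

$$\delta_n^+\le a\,\delta_n+C\,\Delta_{n+1}+o(\Delta).\tag{6.5}$$

*Contraction.* Fix $\gamma\in(a,1)$. Choose $t>1$ with $a+C/(t-1)<\gamma$, and put $V(X)=\sum_nt^n\delta_n$. Then $\Delta\le V(X)$, and

$$\sum_nt^n\Delta_{n+1}=\sum_l\delta_l\sum_{n<l}t^n\le\frac{V(X)}{t-1}.$$

By (6.5) and (6.3), there is $M>0$ such that, for every sufficiently small $\varepsilon>0$ and every $X$ with $\|X-X^*\|<\varepsilon$, the point $X^+$ is defined and

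$$V(X^+)\le\gamma V(X),\qquad \|X^+-X^*\|\le M\,V(X).$$

The set
$$\Omega=\{X:\ \|X-X^*\|<\varepsilon,\ MV(X)<\varepsilon\}$$
is an open neighbourhood of $X^*$, and these two inequalities show that it is invariant. For $X^0\in\Omega$ they give $\|X^{k+1}-X^*\|\le M\gamma^kV(X^0)$.

Finally, a sequence of iterates converging to $X^*$ eventually enters $\Omega$, whichever $\gamma\in(a,1)$ was chosen. Hence $\limsup\|X^k-X^*\|^{1/k}\le a$. Only the boundedness of $E_n$ has been used. ∎

The remaining proofs concern Section 4. Only here does the form of $E_n$ matter; the cancellation it produces is the one used in [7].

**Proof of Theorem 2:** Write $u\approx v$ if $u-v=o(\Delta)$ or, for the second assertion, if $u-v=O(\Delta^{1+p})$.

In the Lipschitz case, the induction of Lemma 1 shows that $\nabla X_n^*$ and $\nabla w_n$ are Lipschitz. So are $\nabla\varphi_n$ and the functions in (S). By (6.1)–(6.3) and descending induction, the two limits in (6.2) are then approached with error $O(\Delta)$.

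In either case, therefore, the remainder in (6.4) is $\approx0$, and for $n<N$

$$w_{n+1}(\sigma_n(s_{n-1},x_n^*(s_{n-1})))\approx w_{n+1}(s_n)+D_{n+1}\nabla_x\sigma_n(s_{n-1},x_n)\,(x_n^*(s_{n-1})-x_n).\tag{6.6}$$

Assume $\tilde w_{n+1}\approx w_{n+1}(s_n)$, which is vacuous for $n=N$. Then (C₇) and (C₈) give $\tilde X_n\approx X_n^*(s_{n-1})$. The right-hand side of (6.6) is thus
$$\approx\tilde w_{n+1}+D_{n+1}\nabla_x\sigma_n(s_{n-1},x_n)(\tilde x_n-x_n).$$
For $n\ge2$, substitute these relations into (2.7) and linearize $\varphi_n$ in its last argument. By (3.3) and (3.5), the result is $w_n(s_{n-1})\approx\tilde w_n$.

Hence $\tilde X_n\approx X_n^*(s_{n-1})$ for every $n$, and (3.4) and (6.4) give $\delta_n^+\approx0$. To finish, note that $\|X^+-X^*\|=O(\sum_n\delta_n^+)$ by (6.3) applied at $X^+$, and that $\Delta=O(\|X-X^*\|)$. ∎

**Proof of Corollary 1:** Put $e=X_n-X_n^*(s_{n-1})$. Let $\bar J$ be the mean of $J_n(\cdot,s_{n-1})$ over the segment from $X_n^*(s_{n-1})$ to $X_n$, so that $T_n(X_n,s_{n-1})=\bar Je$. Then

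$$\tilde X_n-X_n^*(s_{n-1})=\tilde J_n^{-1}\big\{(\tilde J_n-\bar J)e+T_n-\tilde T_n\big\}.$$

Suppose that (6.2) holds for $n+1$. Then $\tilde J_n$, which does not depend on $\tilde X_n$, tends to $J_n^*$, and so does $\bar J$. Also $T_n-\tilde T_n=O(\|w_{n+1}(s_n)-\tilde w_{n+1}\|)$. Hence

$$\tilde X_n-X_n^*(s_{n-1})=o(\delta_n)+O(\|w_{n+1}(s_n)-\tilde w_{n+1}\|).$$

This bound replaces (C₇) and (C₈), with $a=0$, at the single place where they are used in each of the two proofs above. In the Lipschitz case $\tilde J_n-\bar J=O(\Delta)$, by (6.3) and the error bound for (6.2) noted above. The term $o(\delta_n)$ then becomes $O(\Delta^2)$, and the proof of Theorem 2 applies with $p=1$. ∎

**Proof of Corollary 2:** The undamped points $\tilde X_n$ and $X_n^+$ tend to $X_n^*$, and the states tend to $s_n^*$. In the limit $c_n\le0$ and $\nu_n\ge0$, so every test holds strictly. For $X$ near $X^*$, each test in turn is therefore passed with $\ell=0$, and the two algorithms coincide. ∎

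## 7. Conclusion

Under the regularity condition (R) and Ohno's conditions on the stage iterations, local convergence of the D.D.P. algorithm and both of its R-rates follow from the single triangular inequality (6.5). The derivation needs only twice continuously differentiable data, and it bounds the linear rate by that of the slowest stage iteration. The correction terms in the value and gradient estimates play no part in this result. They enter only in the sharper one-step estimates of Section 4.
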